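# Almost sure differentiability of the value function along optimal paths in non-concave stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In non-concave stochastic dynamic programming, the expected value function is known to be differentiable along interior optimal plans. We determine when the value function itself is differentiable there with probability one. For monotone models, and for models with a continuous value function, locally bounded marginal returns and an interior optimal action at every interior state, the exact condition is Dini continuity of marginal returns along the plan. For bounded Lipschitz models with $l$ state variables, discount factor $\beta$, an $L$-Lipschitz technology and $\alpha$-Hölder marginal returns, it is $\beta^{l+\alpha}L^l<1$. Whenever these conditions fail, some model in the class has a value function that is almost surely non-differentiable along an interior optimal plan at every positive date. We also extend the envelope theorem to smooth stochastic laws of motion, for uniformly interior plans that satisfy a discounted stabilizability condition.

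**Keywords:** Dynamic programming, envelope theorem, Euler equation, Dini condition

## 1 Introduction

The envelope formula is the usual link between the Bellman equation and the Euler equation. For concave problems with interior solutions it is due to Mirman and Zilcha (1975) and Benveniste and Scheinkman (1979). Without concavity the value function may have kinks, but in deterministic problems interior optimal paths avoid them after the first period; see Dechert and Nishimura (1983), Amir (1996), Askri and Le Van (1998) and Cotter and Park (2006). Rincón-Zapatero (2019, Theorem 3.1) proved the stochastic counterpart for the *expected* value function. His paper leaves two questions open. Its first footnote observes that differentiability of the value function itself calls for further hypotheses, which are not identified. Its conclusions ask for an extension to states that follow a stochastic law of motion. We address both.

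Earlier results that reach the value function itself restrict the shocks or the behavior of optimal actions. The reverse calculus of Clausen and Strub (2020) passes differentiability from a finite sum to its terms, which covers finitely many shocks. For general shocks the same passage is available for Lipschitz integrands that are regular in the sense of Clarke (1983, Theorem 2.7.2). Mordukhovich and Sagara (2018, 2019) obtain differentiability when all optimal actions at the states of some neighborhood are feasible throughout that neighborhood. Hosoya (2025) refines their envelope theorem in the deterministic case. Morand et al. (2018) bound directional derivatives in Lipschitz programs.

We allow an arbitrary shock distribution, assume no Clarke regularity, and in general require interiority only along one optimal plan. The answer then depends on the modulus of continuity $\omega$ of marginal returns along the plan. Table 1 summarizes it. Each condition is sufficient (Theorem 3.1), and it is necessary for the conclusion to hold in every model of the class (Theorem 3.3). In particular, with one state variable and smooth returns, the threshold for Lipschitz models is $\beta^2L<1$. This is weaker than the familiar condition $\beta L<1$ for a Lipschitz value function.

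| Class of models | Exact condition | Case $\omega(r)=r^\alpha$ |
|---|---|---|
| monotone (P1), or interior at every state (P2) | $\sum_n\omega(2^{-n})<\infty$ | always holds |
| Lipschitz (P3), $\beta L<1$ | $\sum_n\omega(2^{-n})<\infty$ | always holds |
| Lipschitz (P3), $\beta L=1$ | $\sum_n n^l\omega(2^{-n})<\infty$ | always holds |
| Lipschitz (P3), $\beta L>1$ | $\sum_n 2^{nl(1/\gamma-1)}\omega(2^{-n})<\infty$ | $\beta^{l+\alpha}L^l<1$ |

*Table 1: Almost sure differentiability of the value function along interior optimal plans. The classes are defined in Section 2, and $\gamma=\log(1/\beta)/\log L$.*

Theorem 3.4 treats general laws of motion. These were studied under concavity by Blume et al. (1982), and through value iteration by Cruz-Suárez et al. (2012). The costate equations that appear are those of the maximum principle; see Chen and Zhang (2026) for a recent infinite-horizon version. Our contribution is the differentiability of the value function, without concavity.

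Section 2 sets out the model and the hypotheses. Section 3 proves the main theorem, its sharpness and its extension. Section 4 concludes.

## 2 Dynamic programming

We use the model $(X,Z,\Gamma,Q,F,\beta)$ of Rincón-Zapatero (2019). The endogenous state lies in a Borel set $X\subset\mathbb R^l$. The shock lies in a Borel set $Z\subset\mathbb R^m$ and has transition kernel $Q$. At $(x,z)$ the agent picks the next state $y$ from a nonempty set $\Gamma(x,z)\subset X$ and earns $F(x,y,z)$, where $F$ is Borel. The discount factor is $\beta\in(0,1)$. The Bellman equation is

$$v(x,z)=\sup_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta Mv(y,z)\},\qquad Mv(y,z)=\int_Zv(y,z')\,Q(dz'|z).\tag{2.1}$$

Fix $(x_0,z_0)$ and write $z^t=(z_0,\dots,z_t)$. A plan is a sequence of Borel functions $x_{t+1}=x_{t+1}(z^t)\in\Gamma(x_t,z_t)$. The symbol $E_t$ denotes integration over future shocks given $z^t$. Differentiability means Fréchet differentiability at a point, vectors are ordered coordinatewise, and $C$ denotes constants that may change from line to line.

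We fix a plan and assume the following for every $t\ge0$ and every $z^t$.

**A1:** The value function $v$ is real-valued and Borel, the integrals in (2.1) are finite, and (2.1) holds. At $(x_t,z_t)$ the supremum is attained by $x_{t+1}$.

**A2:** There is $\eta>0$ such that $|h|\le\eta$ implies $x_{t+1}+h\in\Gamma(x_t,z_t)$ and, for all $z_{t+1}$, $x_{t+2}\in\Gamma(x_{t+1}+h,z_{t+1})$.

**A3:** The gradients $D_yF(x_t,x_{t+1},z_t)$ and $p_{t+1}:=D_xF(x_{t+1},x_{t+2},z_{t+1})$ exist, and $E_t|p_{t+1}|<\infty$. The remainders

$$R'_t(h)=F(x_t,x_{t+1}+h,z_t)-F(x_t,x_{t+1},z_t)-D_yF(x_t,x_{t+1},z_t)\cdot h,$$
$$R''_t(h)=F(x_{t+1}+h,x_{t+2},z_{t+1})-F(x_{t+1},x_{t+2},z_{t+1})-p_{t+1}\cdot h$$

satisfy $R_t(h):=|R'_t(h)|+E_t|R''_t(h)|=o(|h|)$ as $h\to0$.

Rincón-Zapatero (2019) works under hypotheses B1–B5, which ask for the following:

- compact $Z$, and continuous compact-valued $\Gamma$;
- a measurable optimal selection, bounded in $z$, that generates interior plans from all interior states;
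- $F$ continuous, and $C^1$ in $(x,y)$ inside the graph of $\Gamma$;
- $v$ a solution of (2.1) that is continuous at interior states;
- local feasibility of interior actions, uniformly in the shock.

His proof uses them to obtain A1, A2 and a local bound on $D_xF$ that is uniform in the shock. That bound gives A3 by dominated convergence.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. It satisfies $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$. Put $r_n=2^{-n}$. The modulus is *Dini* if $\sum_n\omega(r_n)<\infty$, or equivalently $\int_0^1\omega(r)\,dr/r<\infty$. The quantitative form of A3 is:

**A3($\omega$):** A3 holds with $R_t(h)=O(|h|\omega(|h|))$. The constant may depend on $t$ and $z^t$.

This holds if the two partial gradients have modulus $\omega$ on the ball in A2, up to an $E_t$-integrable factor. Bounded second derivatives give $\omega(r)=r$.

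A *scale* is a nondecreasing function $\sigma:(0,1]\to(0,1]$ with $\sigma(r)\le r$ and $\sigma(r)\le C\sigma(r/2)$. A function $w$ is *$\sigma$-regular* at $\bar x$ if, for some $C$, all small $r$ and all $x,x'$ near $\bar x$,

$$x\le x',\quad|x-x'|\le\sigma(r)\quad\Longrightarrow\quad w(x)\le w(x')+Cr.$$

Nondecreasing functions and Lipschitz functions are $\sigma$-regular for $\sigma(r)=r$. Hölder functions of exponent $\gamma\le1$ are $\sigma$-regular for $\sigma(r)=r^{1/\gamma}$. Our criterion is the convergence of

$$S(\omega,\sigma)=\sum_{n\ge0}\omega(r_n)\Big(\frac{r_n}{\sigma(r_n)}\Big)^l.$$

We apply it to three classes of models.

**P1:** If $x\le x'$, then $\Gamma(x,z)\subset\Gamma(x',z)$ and $F(x,y,z)\le F(x',y,z)$ for $y\in\Gamma(x,z)$.

**P2:** For each $z$, $v(\cdot,z)$ is continuous on $\operatorname{int}X$. Each $x\in\operatorname{int}X$ has an optimal action $g(x,z)$ that is feasible at $(x',z)$ for $x'$ near $x$. The gradient $D_xF(x,g(x,z),z)$ exists and is locally bounded in $x$.

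**P3($L$):** The function $v$ is bounded. There is $K$ such that, for all $x,x',z$ and $y\in\Gamma(x,z)$, some $y'\in\Gamma(x',z)$ satisfies $|y-y'|\le L|x-x'|$ and $F(x,y,z)\le F(x',y',z)+K|x-x'|$.

P1 is the usual free disposal hypothesis of growth theory. P2 follows from B1–B5 when $D_xF$ is bounded. P3($L$) holds if $F$ is bounded and Lipschitz and $\Gamma$ is compact-valued and $L$-Lipschitz in $x$, uniformly in $z$.

For $L>0$ define

$$\rho(s)=\sum_{j\ge0}\beta^j\min\{1,L^js\}.$$

On $[0,1]$ this function is continuous and strictly increasing, and $\rho(s)\ge s$. Let $\sigma_L$ be its inverse, restricted to $(0,1]$. Splitting the sum where $L^js$ reaches $1$ gives, as $r\to0$,

$$\sigma_L(r)\asymp\begin{cases}r,&\beta L<1,\\ r/\log(1/r),&\beta L=1,\\ r^{1/\gamma},&\beta L>1,\end{cases}\qquad\gamma=\frac{\log(1/\beta)}{\log L}.\tag{2.2}$$

Thus $\sigma_L$ is a scale, and $S(\omega,\sigma_L)<\infty$ is the condition in the last three rows of Table 1.

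## 3 Differentiability of the value function and the Euler equation

For $t\ge1$ let

$$e_t(h)=v(x_t+h,z_t)-v(x_t,z_t)-p_t\cdot h.\tag{3.1}$$

Part (a) below recovers the envelope and Euler equations of Rincón-Zapatero (2019), with an added error bound.[^1] Its proof is a quantitative form of the sandwich argument used there and by Clausen and Strub (2020). Parts (b) and (c) remove the expectation.

[^1]: The statement in that paper says "continuously differentiable". Its proof gives differentiability at the point, which is the property considered here.

**Theorem 3.1.** *Assume A1–A3.*

*(a) For every $t\ge0$ and $z^t$, the Euler equation*

$$D_yF(x_t,x_{t+1},z_t)+\beta E_tp_{t+1}=0$$

*holds, and $E_t|e_{t+1}(h)|\le(2/\beta)R_t(h)$ for small $h$. In particular, $Mv(\cdot,z_t)$ is differentiable at $x_{t+1}$ with gradient $E_tp_{t+1}$.*

*(b) Assume A3($\omega$), and let $\sigma$ be a scale with $S(\omega,\sigma)<\infty$. Outside a null set of histories, for every $t\ge1$ at which $v(\cdot,z_t)$ is $\sigma$-regular at $x_t$, this function is differentiable at $x_t$ and*

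$$D_xv(x_t,z_t)=D_xF(x_t,x_{t+1},z_t).\tag{3.2}$$

*(c) Assume A3($\omega$). With probability one, $v(\cdot,z_t)$ is differentiable at $x_t$ and (3.2) holds for all $t\ge1$, in each of the following cases:*

1. *P1 or P2 holds, and $\omega$ is Dini;*
2. *P3($L$) holds, and $S(\omega,\sigma_L)<\infty$.*

*For $\omega(r)=r^\alpha$ with $0<\alpha\le1$, the last condition is $\beta^{l+\alpha}L^l<1$.*

The step from the mean to almost every shock is the following lemma. It is in the spirit of Kolmogorov's continuity criterion and of the $L^p$ derivatives of Calderón and Zygmund (1961).

**Lemma 3.2.** *Let $\omega$ be a modulus and $\sigma$ a scale.*

*(i) Let $e(h)$, for $h$ near $0\in\mathbb R^l$, be a jointly measurable random function with $E|e(h)|\le C|h|\omega(|h|)$. If $S(\omega,\sigma)<\infty$, then almost surely*

$$\int_{|h|\le r}|e(h)|\,dh=o\big(r\sigma(r)^l\big)\qquad(r\to0).\tag{3.3}$$

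*(ii) Let $w$ be Borel and $\sigma$-regular at $\bar x$. If $e(h)=w(\bar x+h)-w(\bar x)-p\cdot h$ satisfies (3.3), then $e(h)=o(|h|)$.*

*Proof.* (i) By Tonelli's theorem, for large $n_0$,

$$E\sum_{n\ge n_0}\frac1{r_n\sigma(r_n)^l}\int_{|h|\le r_n}|e(h)|\,dh\le C\,S(\omega,\sigma)<\infty.$$

Hence the terms tend to zero almost surely. The inequality $\sigma(r)\le C\sigma(r/2)$ extends this from the radii $r_n$ to all $r$.

(ii) Fix $\varepsilon\in(0,1)$. For small $h\ne0$ put $r=|h|$ and $U=\{\xi\ge0:|\xi|\le\sigma(\varepsilon r)\}$. The volume of $U$ is at least $c_\varepsilon\sigma(2r)^l$, with $c_\varepsilon>0$. For $\xi\in U$ we have $|\xi|\le\varepsilon r$, so regularity gives

$$e(h-\xi)-C\varepsilon r\le e(h)\le e(h+\xi)+C\varepsilon r,$$

with $C$ independent of $\varepsilon$. Averaging over $U$ and using (3.3),

$$|e(h)|\le C\varepsilon r+\frac1{c_\varepsilon\sigma(2r)^l}\int_{|h'|\le2r}|e(h')|\,dh'=C\varepsilon r+o(r).$$

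Since $\varepsilon$ is arbitrary, the claim follows. □

*Proof of Theorem 3.1.* (a) Fix $z^t$ and $|h|\le\eta$. The action $x_{t+2}$ is optimal at $(x_{t+1},z_{t+1})$ and feasible at $(x_{t+1}+h,z_{t+1})$. Therefore

$$e_{t+1}(h)\ge R''_t(h).\tag{3.4}$$

At $(x_t,z_t)$ the action $x_{t+1}$ is optimal and $x_{t+1}+h$ is feasible. Therefore

$$\big(D_yF(x_t,x_{t+1},z_t)+\beta E_tp_{t+1}\big)\cdot h+R'_t(h)+\beta E_te_{t+1}(h)\le0.\tag{3.5}$$

By (3.4) and A3, the linear term in (3.5) is bounded above by $o(|h|)$. It must vanish, and this is the Euler equation. Now (3.5) gives $E_te_{t+1}(h)\le|R'_t(h)|/\beta$, while (3.4) bounds the negative part of $e_{t+1}(h)$ by $|R''_t(h)|$. Consequently

$$E_t|e_{t+1}(h)|\le|R'_t(h)|/\beta+2E_t|R''_t(h)|\le(2/\beta)R_t(h).$$

(b) By (a), Lemma 3.2(i) applies to $e_{t+1}$ under $Q(\cdot|z_t)$, for each $z^t$. The set of histories on which $e_{t+1}$ satisfies (3.3) is Borel, so it has probability one. Intersect these sets over $t$ and apply Lemma 3.2(ii).

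(c) It suffices to verify $\sigma$-regularity. Under P1, equation (2.1) shows that $v(\cdot,z)$ is nondecreasing, and we take $\sigma(r)=r$.

Under P2, take a ball in $\operatorname{int}X$ on which $|D_xF(x,g(x,z),z)|\le C$. As in (3.4), at each point $x$ of the ball,

$$v(x+h,z)\ge v(x,z)-C|h|-o(|h|).$$

A continuous function on an interval whose lower right Dini derivative is everywhere at least $-C$ decreases at rate at most $C$. Applying this to segments in both directions shows that $v(\cdot,z)$ is Lipschitz on the ball. Since $x_t\in\operatorname{int}X$ for $t\ge1$ by A2, we again take $\sigma(r)=r$.

Under P3($L$), let $\mu(s)$ be the supremum of $v(x,z)-v(x',z)$ over $z$ and $|x-x'|\le s$. Equation (2.1) gives $\mu(s)\le Ks+\beta\mu(Ls)$. Since $\mu$ is bounded,

$$\mu(s)\le C\min\{1,s\}+\beta\mu(Ls).$$

Iteration yields $\mu\le C\rho$, so $v(\cdot,z)$ is $\sigma_L$-regular.

Finally, let $\omega(r)=r^\alpha$. If $\beta L\le1$, then $S(\omega,\sigma_L)<\infty$ by (2.2), and $\beta^{l+\alpha}L^l<1$. If $\beta L>1$, the series converges exactly when $\gamma>l/(l+\alpha)$, that is, when $\beta^{l+\alpha}L^l<1$. □

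By part (a), differentiability holds at every atom of $Q(\cdot|z_t)$ without further conditions. The difficulty comes from the nonatomic part of the shock distribution.

### 3.1 Sharpness

None of the conditions on $\omega$ in Theorem 3.1(c) can be weakened, even with independent shocks and a constant optimal plan.

**Theorem 3.3.** *Let $l\ge1$, $\beta\in(0,1)$ and a modulus $\omega$ be given. In each case below there is a model with compact $X$ and $Z$, i.i.d. shocks, continuous $F$, and continuous $\Gamma$ with compact convex values, which has two properties. First, the plan $x_t\equiv0$ satisfies A1, A2 and A3($\omega$). Second, with probability one, $v(\cdot,z_t)$ is not differentiable at $x_t$ for any $t\ge1$.*

*(a) If $\omega$ is not Dini, the model can be chosen to satisfy P1, P2 and B1–B5.*

*(b) If $L>0$ and $S(\omega,\sigma_L)=\infty$, the model can be chosen to satisfy P3($L$), with $F$ of class $C^1$ and independent of $z$. If $\omega(r)=r$, then $F$ can be taken $C^\infty$.*

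*Proof.* In such models the Bellman operator $\mathcal T$ is a monotone contraction on bounded continuous functions, and its fixed point is the value function (Stokey and Lucas with Prescott 1989, Chapter 9). In particular, $\mathcal T\bar v\le\bar v$ implies $v\le\bar v$.

Our shocks will take values in compact metrizable product spaces. Any such space is a continuous image of the Cantor set, and any Borel probability on it lifts to that set. We may therefore regard $Z$ as a compact subset of $\mathbb R$.

(a) It suffices to treat $l=1$, since one can add coordinates that are chosen freely in $[-1,1]$ and do not affect returns. Let $X=[-1,3]$ and $\Gamma(x)=[-1,\min\{3,2+x\}]$. The shock $z=(\epsilon_n)_{n\ge2}$ has independent coordinates in $\{0,1\}$, with $\epsilon_n=1$ having probability $\nu_n=\min\{1,\omega(r_n)\}$.

Choose a smooth $b:\mathbb R\to[0,1]$ with compact support in $(1,2)$ and $b(3/2)=1$. Put $K=\max|b'|$ and

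$$w(x,z)=\sum_n\epsilon_nr_nb(x/r_n),\qquad W(x)=Ew(x,\cdot).$$

The summands have disjoint supports and $\nu_n\to0$. Hence $W$ is $C^1$, and $0\le W(x)\le|x|\omega(|x|)$. Define

$$F(x,y,z)=\sum_n\epsilon_nr_n\,b\Big(\frac x{r_n}\Big)\,b\Big(\frac32+\frac{y-2}{r_n}\Big)-y^2(y-2)^2-\beta W(y)+K(x-\beta y).$$

The supports of the summands accumulate only at $(0,2)$, a boundary point of the graph of $\Gamma$. So $F$ is continuous, and it is $C^1$ in $(x,y)$ with bounded gradient inside the graph. It is nondecreasing in $x$ by the choice of $K$, so P1 holds. Moreover,

$$F(x,y,z)+\beta(W(y)+Ky)\le w(x,z)+Kx.$$

Equality holds at $y=g(x)$, where $g(x)=0$ for $x\le0$ and $g(x)=2$ for $x>0$. Hence $v(x,z)=w(x,z)+Kx$.

The action $g(x)$ is always interior, and neither $g$ nor $\Gamma$ depends on $z$. This gives P2 and B1–B5, as well as A1 and A2 for the plan $x_t\equiv0$. The series in $F$ vanishes near $(0,0)$, so A3($\omega$) follows from the bound on $W$.

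Since $\sum\nu_n=\infty$, almost surely $\epsilon_n=1$ for infinitely many $n$. For those $n$ we have $w(3r_n/2,z)=r_n$, while $w(x,z)=0$ for $x\le0$. Thus $v(\cdot,z)$ is not differentiable at $0$.

(b) *The model.* Write $\sigma=\sigma_L$, and let $x^1$ be the first coordinate of $x$. Let

$$X=[-3,3]^l,\qquad Y=\{y\in X:y^1=3\},\qquad s(y)=3-y^1,\qquad\tau(s)=\min\{1,Ls\}.$$

The definition of $\rho$ gives

$$\rho(s)=s+\beta\rho(\tau(s)),\qquad0\le s\le1.\tag{3.6}$$

Choose $n_0$ with $2\sqrt l\,r_{n_0}\le1$. The shock $z=(c_n)_{n\ge n_0}$ has independent coordinates. With probability

$$\nu_n=\min\{1,\omega(r_n)(r_n/\sigma(r_n))^l\}$$

the point $c_n$ is drawn uniformly from $[r_n,2r_n]^l$, and otherwise $c_n=0$. Let $d(x,z)$ be the distance from $x$ to $Y\cup\{0\}\cup\{c_n:n\ge n_0\}$. It is jointly continuous and $1$-Lipschitz in $x$. Set

$$\Gamma(x,z)=\{y\in X:s(y)\ge\tau(d(x,z))\}.$$

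This correspondence is continuous, convex-valued and $L$-Lipschitz in $x$. Each of its values contains $\{y\in X:y^1\le2\}$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,2]$ and has $\chi(3)=1$. Choose a smooth $\varphi$ with $\varphi(\xi)\le\xi$ everywhere, $\varphi(\xi)=\xi$ for $\xi\le1$, and $\varphi(\xi)=0$ for $\xi\ge2$. Let $\kappa=\max\{1,2/L\}$ and $\psi(r)=\int_0^r\omega$, so that $r\omega(r)/2\le\psi(r)\le r\omega(r)$. For a constant $K$ to be fixed below, define

$$F(x,y)=\chi(y^1)\big[\varphi(x^1)-\kappa s(y)\big]-(1-\chi(y^1))\big[K\psi(|y|)+\kappa\rho(1)\chi(x^1)\big].$$

This function is $C^1$, and it is $C^\infty$ when $\omega(r)=r$. Near $(0,0)$ it equals $-K\psi(|y|)$. Hence P3($L$) holds, and the plan $x_t\equiv0$ satisfies A2 and A3($\omega$).

*An upper bound for $v$.* Put

$$\bar W(y)=(1-\chi(y^1))\frac K\beta\psi(|y|)-\chi(y^1)\,\kappa\rho(\tau(s(y))),$$
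$$\bar v(x,z)=\max\big\{\varphi(x^1)-\kappa\rho(\tau(d(x,z))),\ -\kappa\rho(1)\chi(x^1)\big\}.$$

If $\chi(y^1)>0$ then $s(y)<1$. So (3.6) gives, for $y\in\Gamma(x,z)$,

$$F(x,y)+\beta\bar W(y)=\chi(y^1)\big[\varphi(x^1)-\kappa\rho(s(y))\big]-(1-\chi(y^1))\,\kappa\rho(1)\chi(x^1)\le\bar v(x,z).\tag{3.7}$$

We claim that $E\bar v(x,\cdot)\le\bar W(x)$ for all $x$, provided $K$ is large.

If $x^1\ge2$, then $\varphi(x^1)=0$ and $d(x,z)=s(x)$. Hence

$$\bar v(x,z)\le-\kappa\chi(x^1)\rho(\tau(s(x)))\le\bar W(x).$$

If $x^1<2$, then $0\le\bar v(x,z)\le|x|$ and $\bar W(x)=(K/\beta)\psi(|x|)$. This settles $x=0$ and, for large $K$, the case $|x|\ge1$.

It remains to treat $0<|x|<1$. Suppose that $\bar v(x,z)>0$ and write $d=d(x,z)$. Then $\kappa\rho(\tau(d))<|x|<1$. This forces $\tau(d)=Ld$, and therefore

$$d<|x|/2\qquad\text{and}\qquad d<\sigma(|x|)/L.$$

The nearest point is then some $c_n\ne0$ with $|x|/2<|c_n|<3|x|/2$. Thus $r_n$ lies between $|x|/(4\sqrt l)$ and $3|x|/(2\sqrt l)$, which leaves at most three values of $n$. For each of them, the probability that $c_n$ is nonzero and within $\sigma(|x|)/L$ of $x$ is at most

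$$C\nu_n\Big(\frac{\sigma(|x|)}{r_n}\Big)^l\le C\omega(r_n)\Big(\frac{\sigma(|x|)}{\sigma(r_n)}\Big)^l\le C\omega(|x|).$$

It follows that $E\bar v(x,\cdot)\le C|x|\omega(|x|)\le2C\psi(|x|)$, with $C$ independent of $K$. This proves the claim. Together with (3.7), it gives $\mathcal T\bar v\le\bar v$, so $v\le\bar v$.

*Non-differentiability.* If $x^1\le0$, then $\bar v(x,z)=0$, and choosing $y=0$ forever earns $0$. So $v=0$ on this half of $X$, and the plan $x_t\equiv0$ satisfies A1. A gradient of $v(\cdot,z)$ at the origin could only be zero.

From a point $c_n\ne0$, however, the agent can move to a point of $Y$, earning $c_n^1$, and then stay there with zero returns. Hence

$$v(c_n,z)\ge c_n^1\ge|c_n|/(2\sqrt l).$$

Since $\sum\nu_n=\infty$, almost surely infinitely many $c_n$ are nonzero. So $v(\cdot,z)$ is almost surely not differentiable at $0$. □

In the model of part (a), $Mv$ is $C^1$ everywhere. The conclusion of Theorem 3.1 in Rincón-Zapatero (2019) therefore does not pass to $v$ under B1–B5 alone.

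### 3.2 General laws of motion

Now let the agent choose $a\in\Gamma(x,z)\subset\mathbb R^k$ and earn $F(x,a,z)$. The next state is $f(x,a,z,z')\in X$, where $f$ is Borel. The Bellman equation becomes

$$v(x,z)=\sup_{a\in\Gamma(x,z)}\{F(x,a,z)+\beta Mv(x,a,z)\},\qquad Mv(x,a,z)=\int_Zv(f(x,a,z,z'),z')\,Q(dz'|z).$$

A plan consists of Borel functions $x_t,a_t$ of $z^t$, with $a_t\in\Gamma(x_t,z_t)$ and $x_{t+1}=f(x_t,a_t,z_t,z_{t+1})$. Assumption A1 is read with these changes.

A perturbation of the state can no longer be undone in one period, because the action precedes the shock. We therefore use a feedback that contains the perturbation. Assume that, for some $\eta\in(0,1]$, $K\ge2$ and modulus $\omega$, the following hold at all dates and histories.

**C1:** If $|h|,|u|\le\eta$, then $x_t+h\in X$, $a_t+u\in\Gamma(x_t+h,z_t)$, and $|v(x_t+h,z_t)-v(x_t,z_t)|\le K$.

**C2:** On this neighborhood of $(x_t,a_t)$, the maps $F(\cdot,\cdot,z_t)$ and $f(\cdot,\cdot,z_t,z_{t+1})$ are $C^1$. Their derivatives are bounded by $K$ and have modulus $K\omega$.

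Write $D_xF_t$, $D_aF_t$, $A_{t+1}=D_xf$ and $B_{t+1}=D_af$ for these derivatives at $(x_t,a_t)$. The last condition depends on an exponent $q\ge1$.

**C3($q$):** There are Borel matrix functions $G_t(z^t)$ with $\|G_t\|\le K$ such that

$$\sum_{j\ge0}\beta^jE_t\|\Phi_{t,j}\|^q\le K,$$

where $J_{t+1}=A_{t+1}+B_{t+1}G_t$, $\Phi_{t,0}=I$ and $\Phi_{t,j}=J_{t+j}\cdots J_{t+1}$.

This is a discounted stabilizability condition of the kind used in linear-quadratic control. After enlarging $K$, C3($q$) implies C3($1$). In the model of Section 2 we have $f=a$, and C3($q$) holds with $G_t=0$.

**Theorem 3.4.** *Assume A1, C1, C2 and C3($1$).*

*(a) There is a unique uniformly bounded sequence of Borel functions $p_t(z^t)$ that solves the Euler system*

$$p_t=D_xF_t+\beta E_t[A_{t+1}^\top p_{t+1}],\qquad0=D_aF_t+\beta E_t[B_{t+1}^\top p_{t+1}].\tag{3.8}$$

*The function $Mv(x_t,\cdot,z_t)$ is differentiable at $a_t$, with gradient $E_t[B_{t+1}^\top p_{t+1}]$.*

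*(b) Let $T\ge1$, and suppose that one of the following holds:*

1. *$\omega$ is Dini, and each $v(\cdot,z)$ is nondecreasing or locally Lipschitz;*
2. *$\omega(r)=r^\alpha$, C3($1+\alpha$) holds, and each $v(\cdot,z)$ is locally Hölder with a fixed exponent $\gamma\in(l/(l+\alpha),1]$.*

*Then $v(\cdot,z_T)$ is differentiable at $x_T$, with gradient $p_T$, at almost every history for which the matrix*

$$\big[A_T\cdots A_2B_1,\ \dots,\ A_TB_{T-1},\ B_T\big]\tag{3.9}$$

*has rank $l$.*

The rank condition is checked history by history. The agent need not be able to steer the state to a prescribed point.

*Proof.* Define

$$p_t=\sum_{j\ge0}\beta^jE_t\big[\Phi_{t,j}^\top(D_xF_{t+j}+G_{t+j}^\top D_aF_{t+j})\big].$$

By C2 and C3($1$), this is the unique uniformly bounded solution of

$$p_t=D_xF_t+G_t^\top D_aF_t+\beta E_t[J_{t+1}^\top p_{t+1}].$$

Every solution of (3.8) solves this recursion, which gives uniqueness. With $\delta_t=D_aF_t+\beta E_t[B_{t+1}^\top p_{t+1}]$, the recursion reads

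$$p_t=D_xF_t+\beta E_t[A_{t+1}^\top p_{t+1}]+G_t^\top\delta_t.$$

So (3.8) amounts to $\delta_t=0$.

Define $e_t$ by (3.1), now for all $t\ge0$. It is uniformly bounded on $|h|\le\eta$. For small $h$ and $u$, let

$$h'=f(x_t+h,a_t+u,z_t,z_{t+1})-x_{t+1},\qquad r=|h|+|u|.$$

Use the action $a_t+u$ in the Bellman equation at $x_t+h$, subtract the equality at $(x_t,a_t)$, and expand $F$ and $f$ by C2. The result is

$$e_t(h)\ge\delta_t\cdot(u-G_th)+\beta E_te_{t+1}(h')-Cr\omega(r),\tag{3.10}$$

with $C$ independent of the date and the history.

*Step 1: a lower bound.* Take $q=1$, except in case 2, where $q=1+\alpha$. Consider the history-dependent norms

$$N_t(h)=\Big(\sum_{j\ge0}\beta^jE_t|\Phi_{t,j}h|^q\Big)^{1/q}.$$

They satisfy $|h|\le N_t(h)\le K|h|$ and

$$\beta E_tN_{t+1}(J_{t+1}h)^q=N_t(h)^q-|h|^q\le(1-K^{-1})N_t(h)^q.$$

Choose $u=G_th$, so that $h'=J_{t+1}h+O(|h|\omega(|h|))$ uniformly. There are then $\theta<1$, $\Lambda>1$ and $\eta_0>0$, with $\max\{K,\Lambda\}\eta_0\le\eta$, such that $N_t(h)\le\eta_0$ implies (3.10) and

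$$N_{t+1}(h')\le\Lambda N_t(h),\qquad\beta E_tN_{t+1}(h')^q\le\theta N_t(h)^q.$$

If $q=1$, pick $\varepsilon\in(0,1)$ with $\theta\Lambda^\varepsilon<1$ and put $\tilde\omega(r)=\omega(r^\varepsilon)$. This is a modulus, it is Dini if $\omega$ is, and $\tilde\omega(\Lambda r)\le\Lambda^\varepsilon\tilde\omega(r)$. In case 2 put $\tilde\omega=\omega$. In both cases $\Psi(r)=r\tilde\omega(r)$ dominates $r\omega(r)$ on $[0,1]$, and for some $\theta'<1$,

$$\beta E_t\Psi(N_{t+1}(h'))\le\theta'\Psi(N_t(h)).$$

Let $w_t(h)=e_t(h)+H\Psi(N_t(h))$, where $H$ is a large constant. Since $e_t$ is bounded, $w_t(h)\ge0$ when $\eta_0\le N_t(h)\le\Lambda\eta_0$. By (3.10), $w_t(h)\ge\beta E_tw_{t+1}(h')$ when $N_t(h)\le\eta_0$, provided $H(1-\theta')$ is large enough.

Let $w_*$ be the infimum of $w_t(h)$ over all dates, all histories and all $h$ with $N_t(h)\le\Lambda\eta_0$. It is finite, and we have shown that $w_*\ge\min\{0,\beta w_*\}$. Hence $w_*\ge0$. Uniformly for small $h$, therefore,

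$$e_t(h)\ge-C\Psi(|h|).\tag{3.11}$$

*Step 2: proof of (a).* Set $h=0$ in (3.10). By (3.11), $\delta_t\cdot u\le o(|u|)$, so $\delta_t=0$. The same two inequalities now give $E_te_{t+1}(h')=o(|u|)$. Hence

$$Mv(x_t,a_t+u,z_t)-Mv(x_t,a_t,z_t)=E_t[p_{t+1}\cdot h'+e_{t+1}(h')]=E_t[B_{t+1}^\top p_{t+1}]\cdot u+o(|u|).$$

*Step 3: proof of (b).* For a small deterministic vector $u=(u_0,\dots,u_{T-1})\in\mathbb R^{kT}$, define $h_0=0$ and

$$h_{t+1}(u)=f(x_t+h_t(u),a_t+u_t,z_t,z_{t+1})-x_{t+1}.$$

We have $|h_t(u)|\le C|u|$ uniformly over histories, for $t\le T$. For each history, $h_T$ is $C^1$ in $u$, and its Jacobian at $0$ is (3.9).

Iterating (3.10) with $\delta_t=0$, starting from $e_0(0)=0$, gives $E\,e_T(h_T(u))\le C|u|\omega(|u|)$. Combined with (3.11), this yields

$$E|e_T(h_T(u))|\le C|u|\tilde\omega(|u|).$$

Let $\sigma(r)=r$ in case 1 and $\sigma(r)=r^{1/\gamma}$ in case 2. In both cases $S(\tilde\omega,\sigma)<\infty$. Apply Lemma 3.2(i) to the restriction of $e_T\circ h_T$ to each $l$-dimensional coordinate subspace of $\mathbb R^{kT}$. There are finitely many, so almost surely all these restrictions satisfy (3.3).

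At a history where (3.9) has rank $l$, the restriction of $h_T$ to one of these subspaces is a local $C^1$ diffeomorphism. Changing variables, with $u$ in that subspace,

$$\int_{|h|\le r}|e_T(h)|\,dh\le C\int_{|u|\le Cr}|e_T(h_T(u))|\,du=o(r\sigma(r)^l).$$

Lemma 3.2(ii) completes the proof. □

Stabilizability cannot be omitted. Let $X=\mathbb R$ and $\Gamma=[-1,1]$, and let the shocks be i.i.d. and equal to $\pm1$ with equal probability. For $\lambda>0$ take

$$f=\lambda z'x+a,\qquad F=-\frac{x^2}{1+x^2}.$$

The plan $x_t=a_t=0$ is optimal and satisfies C1 and C2. If $\beta\lambda<1$, then C3($1$) holds with $G_t=0$.

Suppose instead that $\beta\lambda\ge1$. The function $V(x)=(\beta/2)|x|/(1+|x|)$ is even, subadditive and increasing in $|x|$. For every $a$, therefore,

$$\beta\,EV(\lambda z'x+a)\ge\frac\beta2V\Big(\frac{2x}\beta\Big)=\frac{(\beta/2)|x|}{1+2|x|/\beta}\ge V(x)-\frac{x^2}{1+x^2}.$$

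Thus $\mathcal T(-V)\le-V$, and $v\le-V$ with equality at $0$. Neither $v(\cdot,z)$ nor $Mv(0,\cdot,z)$ is differentiable at $0$. In this family, the differentiability in Theorem 3.4(a) holds exactly when $\beta\lambda<1$.

## 4 Conclusions

Along an interior optimal plan, the envelope formula holds for almost every shock once the modulus of marginal returns passes a series test. The test is exact in each of the three classes considered. It imposes no restriction on discounting in monotone models, and it gives the threshold $\beta^{l+\alpha}L^l<1$ in Lipschitz models with Hölder marginal returns. The method also covers smooth stochastic laws of motion, under the uniform interiority, stabilizability, regularity and rank conditions of Theorem 3.4.

Two questions remain. The technology in the proof of Theorem 3.3(b) has a boundary that is only Lipschitz, and we have not determined whether smooth constraints allow a better threshold. We have also not treated plans along which constraints bind.

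## References

[1] Amir, R. (1996): "Sensitivity Analysis in Multisector Optimal Economic Dynamics," *Journal of Mathematical Economics*, 25, 123–141.

[2] Askri, K., and C. Le Van (1998): "Differentiability of the Value Function of Nonclassical Optimal Growth Models," *Journal of Optimization Theory and Applications*, 97, 591–604.

[3] Benveniste, L. M., and J. A. Scheinkman (1979): "On the Differentiability of the Value Function in Dynamic Models of Economics," *Econometrica*, 47, 727–732.

[4] Blume, L., D. Easley, and M. O'Hara (1982): "Characterization of Optimal Plans for Stochastic Dynamic Programs," *Journal of Economic Theory*, 28, 221–234.

[5] Calderón, A. P., and A. Zygmund (1961): "Local Properties of Solutions of Elliptic Partial Differential Equations," *Studia Mathematica*, 20, 171–225.

[6] Chen, R., and Q. Zhang (2026): "Fully Coupled Nonlinear Forward-Backward Stochastic Difference Equations: Spectral Contraction and Infinite-Horizon Maximum Principle," arXiv:2609.11354.

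[7] Clarke, F. H. (1983): *Optimization and Nonsmooth Analysis*. New York: Wiley.

[8] Clausen, A., and C. Strub (2020): "Reverse Calculus and Nested Optimization," *Journal of Economic Theory*, 187, 105019.

[9] Cotter, K. D., and J.-H. Park (2006): "Non-Concave Dynamic Programming," *Economics Letters*, 90, 141–146.

[10] Cruz-Suárez, H., G. Zacarías-Espinoza, and V. Vázquez-Guevara (2012): "A Version of the Euler Equation in Discounted Markov Decision Processes," *Journal of Applied Mathematics*, 2012, 103698.

[11] Dechert, W. D., and K. Nishimura (1983): "A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function," *Journal of Economic Theory*, 31, 332–354.

[12] Hosoya, Y. (2025): "Clarke Differentials and the Envelope Theorem in Dynamic Programming," arXiv:2509.17103.

[13] Mirman, L. J., and I. Zilcha (1975): "On Optimal Growth under Uncertainty," *Journal of Economic Theory*, 11, 329–339.

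[14] Morand, O., K. Reffett, and S. Tarafdar (2018): "Generalized Envelope Theorems: Applications to Dynamic Programming," *Journal of Optimization Theory and Applications*, 176, 650–687.

[15] Mordukhovich, B. S., and N. Sagara (2018): "Subdifferentials of Nonconvex Integral Functionals in Banach Spaces with Applications to Stochastic Dynamic Programming," *Journal of Convex Analysis*, 25, 643–673.

[16] Mordukhovich, B. S., and N. Sagara (2019): "Subdifferentials of Value Functions in Nonconvex Dynamic Programming for Nonstationary Stochastic Processes," arXiv:1909.00387.

[17] Rincón-Zapatero, J. P. (2019): "Differentiability of the Value Function and Euler Equation in Non-Concave Discrete-Time Stochastic Dynamic Programming," *Economic Theory Bulletin*, 8, 79–88.

[18] Stokey, N., and R. Lucas, with E. Prescott (1989): *Recursive Methods in Economic Dynamics*. Cambridge, MA: Harvard University Press.
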